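\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pinv}{\mathrm{pinv}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf Debiased AutoGFI: A Simpler Proof of Asymptotic Normality in Models with Additive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized fiducial inference attaches a distribution to an unknown parameter without a prior. For models with additive errors, the AutoGFI algorithm of Du, Hannig, Lee, Su and Zhang produces fiducial samples by perturbing the responses, refitting a penalized model and debiasing the result. Its main theorem states that the debiased estimator and the debiased fiducial sample have the same normal limit, and that the bias is reduced in order. This paper gives a simpler proof. Two rank-one corrections turn the fitting step and the debiasing step into exact linear equations, and solving them yields both normal limits from one formula. No rate of convergence and no limit law for the penalized estimators has to be established first. The argument takes less than a page and also gives the conditional limit of the fiducial sample for a fixed design.
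\end{abstract}

\section{Introduction}\label{sec:intro}

The fiducial argument of \citet{fisher1930} transfers the known randomness of the errors to the unknown parameter. Generalized fiducial inference (GFI) carries this out by inverting a data generating equation \citep{hannig2009,hannig2016}. Its large-sample theory includes the Bernstein--von Mises theorems of \citet{borgert2024} and \citet{thomas2026}, which work with the fiducial density. On the computational side, \citet{liang2024} approximate the inversion with a neural network.

For additive errors, \citet{du2024} proposed AutoGFI, which replaces the density by repeated penalized fits to perturbed data. A related perturbation scheme is used for posterior sampling by \citet{bardsley2014}. Each AutoGFI fit is followed by a one-step bias correction in the spirit of \citet{vandegeer2014}. The main theoretical result for the algorithm is Theorem~6 of \citet{du2024}, and theirs is the only proof of it that we know. It first establishes consistency (their Theorem~2) and two normal limits for the penalized fits (their Theorem~4). It then transfers each limit to the debiased fits through a telescoping decomposition, and finally bounds the bias.

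We replace everything between consistency and the bias bound by the solution of one linear system. The resulting proof has the following features:
\begin{itemize}
\item {\em No intermediate limit theorem}: The original proof needs its Theorem~4 to identify the limit, and again to supply the root-$n$ rate that makes the debiasing term negligible. Here the Taylor remainder and the debiasing term are built into two matrices, and it is enough that these converge.
\item {\em One case}: The noise-free fit, the estimator and the fiducial sample are one fit evaluated at three noise vectors. A single calculation covers them, including the cases that the original leaves to analogous arguments.
\item {\em One formula for both limits}: The leading term is linear in the noise, so the limit for the fiducial sample follows by a subtraction.
\end{itemize}

The tools are classical. Writing an increment exactly as a matrix times a displacement is Carath\'eodory's formulation of the derivative \citep{acosta1994,arora2021}, and the rank-one formula is the secant update of \citet{broyden1965}. Expressing an estimator as a random matrix times a score is familiar from \citet{jennrich1969} and \citet[Chapter~5]{vaart1998}. Our consistency step and bias bound are condensed forms of the arguments of \citet{du2024}. The contribution is the use of secant matrices to treat fitting and debiasing together.

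Section~\ref{sec:background} describes the algorithm, and Section~\ref{sec:secant} explains the idea of the proof. Section~\ref{sec:theory} states the assumptions and the theorem, and Section~\ref{sec:conclude} concludes. All proofs are in the appendix.

\section{Background on AutoGFI}\label{sec:background}

\subsection{The Additive Noise Model}

The observations are $Y_i=g_i(\theta_0)+U_i$, $i=1,\ldots,n$, where $g_i(\theta)=G(X_i,\theta)$ is twice continuously differentiable in $\theta\in\Theta\subset\mathbb R^p$. The design may be fixed or random. Given the design, $U^*$ is an independent copy of $U=(U_1,\ldots,U_n)^\top$. The gradient of the penalty is a differentiable function $\xi_n$. Gradients are column vectors, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

AutoGFI fits the model to $Y-U^*$ by penalized least squares and then debiases the fit. As in the theory of \citet{du2024}, the rejection step of the algorithm is omitted.

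\subsection{Fitting and Debiasing for a General Noise Vector}

For $w\in\mathbb R^n$, the loss $\frac12\sum_i\{g_i(\theta_0)+w_i-g_i(\theta)\}^2$ has gradient $M_n(\theta)-n^{1/2}Z_w(\theta)$, where
\[
M_n(\theta)=\sum_{i=1}^n\nabla g_i(\theta)\{g_i(\theta)-g_i(\theta_0)\},
\qquad
Z_w(\theta)=n^{-1/2}\sum_{i=1}^n\nabla g_i(\theta)\,w_i .
\]
Let $H_w(\theta)$ be its Hessian. In particular, $H_0$ is the Jacobian of $M_n$. The penalized fit $\hat\theta_w$ is a measurably selected solution of
\begin{equation}\label{eq:fit}
M_n(\hat\theta_w)+\xi_n(\hat\theta_w)=n^{1/2}Z_w(\hat\theta_w),
\end{equation}
and the debiased fit is
\begin{equation}\label{eq:debias}
\hat\theta_{w,\de}=\hat\theta_w+H_w(\hat\theta_w)^{\pinv}\xi_n(\hat\theta_w).
\end{equation}
Here $H^{\pinv}$ is the pseudo-inverse that discards singular values below a chosen fraction of the largest one.

Three noise vectors are of interest. The choice $w=0$ gives the noise-free fits $\hat\theta_0$ and $\hat\theta_{0,\de}$. The choice $w=U$ gives the estimators, written $\hat\theta$ and $\hat\theta_{\de}$. The choice $w=U-U^*$ gives the fiducial samples, written $\theta^*$ and $\theta^*_{\de}$. We set $\mathcal W=\{0,\,U,\,U-U^*\}$.

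\section{Secant Matrices for AutoGFI}\label{sec:secant}

Consider ridge regression, where $g_i(\theta)=X_i^\top\theta$, $\xi_n(\theta)=\lambda\theta$, and the Hessian is $H=\sum_iX_iX_i^\top$. Equations \eqref{eq:fit} and \eqref{eq:debias} are linear in this case, and they give
\[
n^{1/2}(\hat\theta_{w,\de}-\hat\theta_{0,\de})=BA^{-1}Z_w,
\qquad A=n^{-1}(H+\lambda I),\quad B=I+\lambda H^{\pinv}.
\]
The limit law can be read off as soon as $A$ and $B$ converge.

A formula of the same kind holds in a nonlinear model, because the two matrices have to act correctly on only one vector, $d=\hat\theta_w-\hat\theta_0$. If $d\ne0$, any error term $r$ equals $(rd^\top/\|d\|^2)\,d$, and the matrix in parentheses has norm $\|r\|/\|d\|$. An error that is small relative to $d$ is therefore a small change in a coefficient matrix, whatever the size of $d$. This is why no rate of convergence is needed.

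\section{Theoretical Results}\label{sec:theory}

Throughout, $p$ is fixed and $n\to\infty$. The conditions below are Assumptions~1, 3 and~5 of \citet{du2024} in the present notation.

\begin{assumption}\label{ass:consistency}
The point $\theta_0$ is interior to a compact set $K\subset\Theta$, and the following hold.
\begin{enumerate}[(a)]
\item With probability tending to one, the fits $\hat\theta_w$, $w\in\mathcal W$, exist and lie in $K$.
\item For an increasing function $h$ with $h(0)=0<h(t)$ for $t>0$, with probability tending to one, $n^{-1}\|M_n(\theta)\|\ge h(\|\theta-\theta_0\|)$ on $K$.
\item $Z_U(\theta)\toD N(0,S(\theta))$ uniformly on $K$, where $S$ is continuous and of full rank.
\item $n^{-1}\sup_{\theta\in K}\|\xi_n(\theta)\|\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:taylor}
In the first-order expansion
\begin{equation}\label{eq:taylor}
n^{-1}\{M_n(\theta)+\xi_n(\theta)\}=T_n(\theta-\hat\theta_0)+r_n(\theta),
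\end{equation}
the matrix $T_n$ and the remainder $r_n$ satisfy the following.
\begin{enumerate}[(a)]
\item $T_n\toP T_\infty$ for an invertible matrix $T_\infty$.
\item For some $\tau>0$ and a continuous function $R$ with $R(0)=0$, with probability tending to one, $\|r_n(\theta)\|\le\|\theta-\hat\theta_0\|\,R(\|\theta-\hat\theta_0\|)$ whenever $\|\theta-\hat\theta_0\|\le\tau$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:debias}
Write
\[
b_n(\theta)=H_0(\theta)^{\pinv}\xi_n(\theta),\qquad
e_w=\{H_w(\hat\theta_w)^{\pinv}-H_0(\hat\theta_w)^{\pinv}\}\,\xi_n(\hat\theta_w).
\]
\begin{enumerate}[(a)]
\item $n^{1/2}e_w\toP0$ for $w=U$ and $w=U-U^*$. (Note that $e_0=0$.)
\item On $K$, the function $b_n$ is Lipschitz with a constant $C_n\toP0$.
\item $R_n=\sup_{\|\theta-\theta_0\|\le\|\hat\theta_0-\theta_0\|}\|I-H_0(\hat\theta_0)^{\pinv}H_0(\theta)\|\toP0$.
\end{enumerate}
\end{assumption}

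The original proof applies Assumptions~\ref{ass:consistency}(b), \ref{ass:consistency}(c) and~\ref{ass:taylor}(b) at random points, and we read them accordingly. In \ref{ass:consistency}(b) and \ref{ass:taylor}(b), the quantifier over $\theta$ is printed outside the probability in \citet{du2024}. We have put it inside, and we use these bounds only at the three fits, as they do. The uniformity in \ref{ass:consistency}(c) is not defined there. Besides the normal limit at $\theta_0$, we take it to provide
\begin{gather}
\sup_{\theta\in K}\|Z_U(\theta)\|=o_P(n^{1/2}),\label{eq:global}\\
\sup_{\|\theta-\theta_0\|\le\delta_n}\|Z_U(\theta)-Z_U(\theta_0)\|\toP0
\quad\text{whenever }\delta_n\to0.\label{eq:local}
\end{gather}
Both hold if the process $Z_U$ converges weakly in the uniform norm, and both correspond to steps of the original proof. Given \ref{ass:consistency}(d), condition \eqref{eq:global} is the first display of its consistency argument. Condition \eqref{eq:local} is equivalent to the rule, used in its normality argument, that a consistent estimator may be substituted into \ref{ass:consistency}(c); see Proposition~\ref{prop:reading} below.

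\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:consistency}--\ref{ass:debias} hold, and let $\Sigma=T_\infty^{-1}S(\theta_0)(T_\infty^{-1})^\top$. Then
\begin{equation}\label{eq:linear}
n^{1/2}(\hat\theta_{w,\de}-\hat\theta_{0,\de})=T_\infty^{-1}Z_w(\theta_0)+o_P(1),\qquad w\in\mathcal W.
\end{equation}
In particular,
\begin{equation}\label{eq:limits}
n^{1/2}(\hat\theta_{\de}-\hat\theta_{0,\de})\toD N(0,\Sigma),
\qquad
n^{1/2}(\theta^*_{\de}-\hat\theta_{\de})\toD N(0,\Sigma).
\end{equation}
Moreover,
\begin{equation}\label{eq:bias}
\hat\theta_{0,\de}-\theta_0=o_P(\|\hat\theta_0-\theta_0\|).
\end{equation}
\end{theorem}

Statements \eqref{eq:limits} and \eqref{eq:bias} are Theorem~6 of \citet{du2024}. Their other two theorems are contained in the same proof. The first step gives their Theorem~2. Replacing $b_n$ and $e_w$ by zero gives their Theorem~4, which is \eqref{eq:limits} without debiasing, under Assumptions~\ref{ass:consistency} and~\ref{ass:taylor} alone.

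\begin{remark}\label{rem:conditional}
For a fixed design, the second limit in \eqref{eq:limits} also holds conditionally on $Y$, in probability. By \eqref{eq:linear}, $n^{1/2}(\theta^*_{\de}-\hat\theta_{\de})=V_n+\varepsilon_n$, where $V_n=-T_\infty^{-1}Z_{U^*}(\theta_0)$ is independent of $Y$ and $\varepsilon_n\toP0$. For every $1$-Lipschitz function $f$ with $|f|\le1$,
\[
\bigl|E\{f(V_n+\varepsilon_n)\mid Y\}-Ef(V_n)\bigr|\le E\{\min(2,\|\varepsilon_n\|)\mid Y\}.
\]
The right side tends to zero in mean, and $V_n\toD N(0,\Sigma)$.
\end{remark}

The next result is not used in the proof of Theorem~\ref{thm:main}. It justifies our reading of the assumptions by showing that no proof could succeed under the pointwise readings.

\begin{proposition}\label{prop:reading}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose that $Z_U(\theta_0)\toD N(0,S(\theta_0))$. Then \eqref{eq:local} holds if and only if $Z_U(t_n)\toD N(0,S(\theta_0))$ for every random sequence $t_n\toP\theta_0$.
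\item The first limit in \eqref{eq:limits} can fail if either Assumption~\ref{ass:consistency}(b) or Assumption~\ref{ass:taylor}(b) is imposed only for each fixed $\theta$. It can also fail if Assumption~\ref{ass:consistency}(c) means only uniform convergence of the marginal laws of $Z_U(\theta)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclude}

With two secant matrices, a debiased AutoGFI fit obeys the formula of debiased ridge regression, up to a Hessian error that is negligible by assumption. Both normal limits follow from that formula, without a separate limit theory for the penalized fits. Like the original theorem, the result concerns a fixed number of parameters, a smooth penalty and the algorithm without rejection. Growing dimension and nonsmooth penalties are not covered.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Technical Details}

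\begin{proof}[Proof for Theorem~\ref{thm:main}]
Fix $w\in\mathcal W$. Since $Z_w$ is linear in $w$ and the process $Z_{U^*}$ has the law of $Z_U$, conditions \eqref{eq:global} and \eqref{eq:local} hold for $Z_w$, and $Z_w(\theta_0)=O_P(1)$. The identities and inequalities below hold with probability tending to one.

By Assumption~\ref{ass:consistency}, \eqref{eq:fit} and \eqref{eq:global},
\[
h(\|\hat\theta_w-\theta_0\|)\le n^{-1}\|M_n(\hat\theta_w)\|
=\|n^{-1/2}Z_w(\hat\theta_w)-n^{-1}\xi_n(\hat\theta_w)\|\toP0 .
\]
Thus $\hat\theta_w\toP\theta_0$, and \eqref{eq:local} gives $Z_w(\hat\theta_w)=Z_w(\theta_0)+o_P(1)$. As $0\in\mathcal W$, we also have $d=\hat\theta_w-\hat\theta_0\toP0$.

Let $d^+=d^\top/\|d\|^2$, with $d^+=0$ if $d=0$, and define
\[
A=T_n+r_n(\hat\theta_w)\,d^+,\qquad
B=I+\{b_n(\hat\theta_w)-b_n(\hat\theta_0)\}\,d^+ .
\]
In view of \eqref{eq:taylor}, equations \eqref{eq:fit} and \eqref{eq:debias} become
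\[
Ad=n^{-1/2}Z_w(\hat\theta_w),\qquad
\hat\theta_{w,\de}-\hat\theta_{0,\de}=Bd+e_w .
\]
This includes the case $d=0$, because $r_n(\hat\theta_0)=0$. By Assumptions~\ref{ass:taylor}(b) and~\ref{ass:debias}(b), $\|A-T_n\|\le R(\|d\|)$ and $\|B-I\|\le C_n$. Hence $A\toP T_\infty$ and $B\toP I$. In particular $A$ is invertible, and Assumption~\ref{ass:debias}(a) gives
\[
n^{1/2}(\hat\theta_{w,\de}-\hat\theta_{0,\de})
=BA^{-1}Z_w(\hat\theta_w)+n^{1/2}e_w
=T_\infty^{-1}Z_w(\theta_0)+o_P(1).
\]
This is \eqref{eq:linear}. Taking $w=U$ yields the first limit in \eqref{eq:limits}. Subtracting the case $w=U$ from the case $w=U-U^*$ leaves $-T_\infty^{-1}Z_{U^*}(\theta_0)+o_P(1)$, which yields the second.

Finally, the map $\theta\mapsto\theta-H_0(\hat\theta_0)^{\pinv}M_n(\theta)$ fixes $\theta_0$ and, by \eqref{eq:fit}, sends $\hat\theta_0$ to $\hat\theta_{0,\de}$. Its Jacobian $I-H_0(\hat\theta_0)^{\pinv}H_0(\theta)$ has norm at most $R_n$ on the segment from $\theta_0$ to $\hat\theta_0$. The mean value inequality gives $\|\hat\theta_{0,\de}-\theta_0\|\le R_n\|\hat\theta_0-\theta_0\|$, and \eqref{eq:bias} follows from Assumption~\ref{ass:debias}(c).
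\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:reading}]
(a) If $t_n\toP\theta_0$, then $P(\|t_n-\theta_0\|>\delta_n)\to0$ for some $\delta_n\to0$. So \eqref{eq:local} gives $Z_U(t_n)-Z_U(\theta_0)\toP0$. Conversely, let $u_n\ge l_n$ be the maximum and minimum of one coordinate of $Z_U$ on the ball $\|\theta-\theta_0\|\le\delta_n$. Taking $t_n$ to be a measurable maximizer, and then a minimizer, shows that $u_n$ and $l_n$ have the same normal limit. The nonnegative variable $\arctan u_n-\arctan l_n$ therefore has mean tending to zero. By tightness $u_n-l_n\toP0$, which proves \eqref{eq:local}.

(b) Take $p=1$, $\theta_0=\hat\theta_0=0$, $K=[-1,1]$, $X_i=i$ and $\xi_n=0$, so that $\hat\theta_{\de}=\hat\theta$. In each example $H_0(0)>0$, so Assumption~\ref{ass:debias} holds. Also $\pm M_n(\pm1)\ge n/2$ for large $n$ and $Z_w(\pm1)=O_P(1)$, so roots in $K$ exist with probability tending to one.

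In the first two examples, let the $U_{2k-1}$ be independent standard normal variables, and let $U_{2k}=0$ and $g_{2k-1}(\theta)=\theta$. Then $Z_U$ does not depend on $\theta$ and tends in law to $N(0,1/2)$, so Assumption~\ref{ass:consistency}(c) holds in every sense. We have
\[
M_n(\theta)=\lceil n/2\rceil\theta+Q_n(\theta),\qquad Q_n=\sum_{k\le n/2}g_{2k}\,g_{2k}'.
\]
Each $g_{2k}$ will vanish near $0$, so $T_n\to1/2$ and $r_n=Q_n/n$.

\smallskip
{\em Assumption~\ref{ass:consistency}(b).} Choose smooth functions $g_{2k}$ with disjoint supports in $(1/2,1)$ such that $g_{2k}g_{2k}'\le-k^2$ somewhere. Assumption~\ref{ass:taylor} holds with $\tau=1/2$. At a fixed $\theta$, at most one term of $Q_n$ is nonzero, so \ref{ass:consistency}(b) holds pointwise with $h(t)=t/4$. On $[1/2,1]$, however, $M_n$ takes every value between $n-\lfloor n/2\rfloor^2$ and $n/4$ for large $n$. With probability tending to one, \eqref{eq:fit} therefore has a root in this interval, and selecting it makes $\hat\theta$ inconsistent.

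\smallskip
{\em Assumption~\ref{ass:taylor}(b).} Let $g_{2k}(\theta)=k^{-1/4}|\theta|^{1/2}\chi(e^k|\theta|)$, where $\chi$ is smooth and nondecreasing, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Then $\sign(\theta)g_{2k}g_{2k}'$ is nonnegative, is uniformly $O(k^{-1/2})$, and equals $k^{-1/2}/2$ for $|\theta|\ge e^{-k}$. Thus \ref{ass:consistency}(b) holds with $h(t)=t/2$. Since $r_n=O(n^{-1/2})$, Assumption~\ref{ass:taylor}(b) holds pointwise with $R(t)=t$. Summing over $\log n\le k\le n/2$ shows that $|M_n(\theta)|\ge n^{1/2}/2$ for $|\theta|\ge1/n$ and large $n$. Hence $|\hat\theta|<1/n$ whenever $|Z_U|<1/2$. This event has positive limiting probability, so $n^{1/2}\hat\theta$ has no nondegenerate normal limit.

\smallskip
{\em Assumption~\ref{ass:consistency}(c).} Now let all the $U_i$ be independent standard normal variables. Choose a smooth function $a$ with $|a'|\le4$, $a=\pi$ on $(-\infty,1]$ and $a=0$ on $[2,\infty)$. Put $\alpha_k(\theta)=a(k^{-1}\log(1/|\theta|))$ for $\theta<0$ and $\alpha_k(\theta)=0$ otherwise, and let
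\[
g_{2k-1}(\theta)=\sqrt2\,\theta\cos\alpha_k(\theta),\qquad
g_{2k}(\theta)=\sqrt2\,\theta\sin\alpha_k(\theta).
\]
These functions are smooth, $|\theta\alpha_k'|\le4/k$, and $(g_{2k-1}')^2+(g_{2k}')^2=2+2(\theta\alpha_k')^2$. So the $g_i'$ are uniformly bounded, and $Z_U(\theta)$ is centered normal with variance tending to $1$ uniformly in $\theta$.

For even $n$, $M_n(\theta)=n\theta$. For odd $n$, the difference $M_n(\theta)-(n+1)\theta$ is at most $6|\theta|$ in absolute value and vanishes for $|\theta|\le e^{-n-1}$. Hence Assumptions~\ref{ass:consistency}(b) and~\ref{ass:taylor} hold as stated, with $h(t)=t/2$, $T_\infty=1$, $\tau=1$ and $R(t)=18/\log(e/t)$ for $0<t\le1$.

For $|\theta|\ge1/n$ and $k\ge\log n$, we have $(g_{2k-1}',g_{2k}')=(\sqrt2\sign(\theta),0)$. Therefore $\sign(\theta)Z_U(\theta)=Z_U(1)+O_P(n^{-1/2}\log n)$ uniformly on $1/n\le|\theta|\le1$, while $\sign(\theta)M_n(\theta)>0$ there for large $n$. With limiting probability $1/2$, the two sides of \eqref{eq:fit} have opposite signs throughout this range. So $\liminf P(|\hat\theta|<1/n)\ge1/2$ for every selection of the root, and $n^{1/2}\hat\theta$ does not converge to $N(0,1)$.
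\end{proof}

\end{document}
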